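# STEP COUNTS FOR OVERDAMPED NEWTON METHODS APPLIED TO SYSTEMS WITH EXPONENTIAL NONLINEARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the Newton steps needed to solve a fixed system $Au+f(u)=0$ in $n$ unknowns, to a fixed tolerance, from initial guesses of norm $R\to\infty$. Here $A$ is symmetric positive semidefinite, and $f$ is a diagonal sum of exponentials growing in both directions, such as $\sinh$. Bounded step parameters need at least order $R$ steps, and the doubling search of Bank and Rose needs order $\log R$ in the worst case. With exact line search, $(n-1)\log^*R+O(1)$ steps suffice, where $\log^*$ is the iterated logarithm. This is the exact worst case whenever $A$ is irreducible with nonpositive off-diagonal entries. For networks with such conductivities, order $\log R$ steps suffice and can be necessary even with exact line search.

## 1. Introduction.

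Let $g:\mathbb R^n\to\mathbb R^n$ and suppose we wish to solve

$$g(u)=0, \tag{1.1}$$

where $g$ is either a *semilinear mapping*

$$g(u)=Au+f(u) \tag{1.2a}$$

or, more generally, a *network mapping*

$$g(u)=Au+Bf(B^Tu). \tag{1.2b}$$

Throughout, $A$ is symmetric positive semidefinite and $B=(b_1,\dots,b_m)$ has rank $n$; thus (1.2a) is the case $B=I$. The mapping $f$ acts componentwise by finite sums

$$f_j(y)=\sum_l \omega_{jl}z_{jl}e^{z_{jl}y}-\kappa_j,\qquad \omega_{jl}>0, \tag{1.3}$$

in which, for each $j$, exponents $z_{jl}$ of both signs occur. Discretizations of the Poisson–Boltzmann equation and of the semiconductor equation $-\Delta u+e^{u-\varphi_n}-e^{\varphi_p-u}=\kappa$ lead to (1.2a). In an electrical network $B$ is the reduced incidence matrix.

The mapping $g$ is the gradient of the uniformly convex function

$$V(u)=\tfrac12u^TAu+\sum_j\Big(\sum_l\omega_{jl}e^{z_{jl}b_j^Tu}-\kappa_jb_j^Tu\Big), \tag{1.4}$$

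so (1.1) has a unique solution $u^*$. We study the iteration

$$g'(u^k)x=-g(u^k),\qquad u^{k+1}=u^k+t_kx,\qquad t_k>0. \tag{1.5}$$

Bank and Rose [2, § 2] observed that it can be important to *overdamp*, that is, to take $t_k$ much larger than 1. Their example is $g(u)=Au+2\sinh u$ with $u^0=(50,\dots,50)^T$. There $x\approx-(1,\dots,1)^T$, and one long step replaces about fifty unit steps. That starting point is special, since $x$ happens to point at the solution. Our question is how much overdamping gains from an arbitrary starting point.

We distinguish three kinds of step. The *exact* step $t=t^*$ minimizes $\phi(t)=V(u+tx)$. A step is *accurate* if

$$t^*/2\le t\le t^*,\qquad (t^*-t)\|x\|\le1, \tag{1.6}$$

where $\|\cdot\|$ is the maximum norm. Such a step can be found by bracketing and bisection. A step is *coarse* if, for a fixed $\theta\in(0,\frac12]$,

$$\phi(t)\le\phi(\theta t^*). \tag{1.7}$$

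Exact steps are accurate, and accurate steps are coarse.

Algorithm *step* of [2] has a parameter $a\in(\frac12,1)$. If $t^*\ge1$, it returns the largest power of 2 not exceeding $t^*$. If $t^*<1$, it returns 1 when $\phi'(a)+\phi'(1)<0$, and otherwise the largest of $a,a/2,a/4,\dots$ not exceeding $t^*$. In all cases either $t^*/2<t\le t^*$, or $\phi(t)<\phi(2a-1)$ and $2a-1<t^*<1$ [2, (2.40)–(2.42)]. Its steps are therefore coarse, with $\theta=\min(\frac12,2a-1)$.

Fix $g$, a step rule and a tolerance $\varepsilon>0$. Let $N(R)$ be the largest number of steps needed to obtain $\|u^k-u^*\|\le\varepsilon$ when $\|u^0\|\le R$. Let $\log^*R$ be the number of times the natural logarithm must be applied to $R$ to give a value at most 1. Our main result, proved in § 3, is that for semilinear mappings and exact steps

$$N(R)=(n-1)\log^*R+O(1) \tag{1.8}$$

whenever $A$ is irreducible with nonpositive off-diagonal entries. The five-point Laplacian on a connected grid is such a matrix. The upper bound in (1.8) needs neither of these two conditions, and holds for accurate steps.

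In § 2 we describe the Newton direction far from $u^*$, and show that bounded $t_k$ require at least order $R$ steps. Section 4 proves $N(R)=O(\log R)$ for all network mappings and coarse steps, and shows that algorithm *step* attains this order on every semilinear mapping. In § 5 we work out two examples with exact steps. The first shows that, for semilinear mappings, $n$ steps reach a fixed bounded set from all sufficiently distant points of almost every ray. The second is a network for which $N(R)$ has order $\log R$, so (1.8) does not extend to (1.2b).

The closest earlier work known to us is that of Shea and Schmidt [9]. They observe large gains from exact steps and ask whether steps longer than 1 provably improve the global rate. Their bound involves the square of the condition number of $V$, which on our level sets is exponential in $R$. The results above answer their question, as regards dependence on $R$, for the mappings (1.2).

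The function $V$ is also quasi-self-concordant. For that class, trust region and regularized Newton methods have step bounds of order $R$ [5], [6], and accelerated methods have bounds of order $R^{2/3}$ [4], [5], apart from logarithmic factors involving the required accuracy. Path following methods [8] achieve logarithmic dependence on $R$ by reformulating the problem. We know of no earlier bound for (1.5) on these systems that is sublinear in $R$.

Unlike the bounds in [4]–[6], ours depend on the dimension. They concern a fixed system in exact arithmetic, and they count linear solves. Indeed, (1.8) shows that the coefficient of $\log^*R$ cannot be independent of the mesh.

## 2. The Newton direction.

The letters $c$ and $C$ denote positive constants which depend only on $g$, $\varepsilon$ and $\theta$, and may change from line to line. We write $X\asymp Y$ for $cY\le X\le CY$, and "large" means larger than such a constant.

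Let $\alpha_j=\max_lz_{jl}$ and $\beta_j=-\min_lz_{jl}$. Define the *levels* of $u$ and their maximum by

$$\ell_j(u)=\max(\alpha_jb_j^Tu,\,-\beta_jb_j^Tu),\qquad M(u)=\max_j\ell_j(u). \tag{2.1}$$

The function $M$ is convex and Lipschitz, and $M(u)\asymp\|u\|$. Let $\zeta_j=\zeta_j(u)$ be $\alpha_j$ if $b_j^Tu\ge0$ and $-\beta_j$ otherwise, so that $\ell_j=\zeta_jb_j^Tu$. Evaluate $f_j$ and $f_j'$ at $b_j^Tu$, and put $h_j=f_j/f_j'$. By (1.3) there is a constant $\gamma\in(0,\frac14]$ with

$$f_j'\asymp e^{\ell_j},\qquad |\zeta_jh_j-1|\le Ce^{-\gamma\ell_j}. \tag{2.2}$$

After adding a constant to $V$ we have $V\asymp e^M$. Hence, for some constant $C_0$,

$$V(w)\le V(u)\quad\text{implies}\quad M(w)\le M(u)+C_0. \tag{2.3}$$

On any fixed level set of $V$, the eigenvalues of $g'$ lie between positive bounds. There an exact step decreases $V$ by at least a fixed multiple of $\|g(u)\|^2$ [2, (2.17)], and hence by a fixed fraction of $V(u)-V(u^*)$. By convexity a coarse step achieves at least $\theta$ times that decrease. So once $M(u^k)\le C$, only $O(1)$ further coarse steps are needed, and it suffices to count the steps taken while $M$ is large.

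**PROPOSITION 1.** *Let $R=M(u)$ be large and let $x$ be the Newton direction at $u$. Then*

$$|b_j^Tx|\le C(1+Re^{-\ell_j/2})\quad\text{for all }j. \tag{2.4}$$

*In particular $\|x\|\le CR$; if $A=0$, then $\|x\|\le C$. There is a constant $\eta\in(0,\gamma]$ such that*

$$|\zeta_jb_j^Tx+1|\le\tfrac12\quad\text{whenever }\ell_j\ge(1-\eta)R. \tag{2.5}$$

*If $B=I$, then*

$$|\zeta_jx_j+1|\le CRe^{-\gamma\ell_j}\quad\text{for all }j. \tag{2.6}$$

*Proof.* Let $D=\operatorname{diag}(f_j')$ and $H=g'(u)=A+BDB^T$. Then $x=x'+x''$, where $Hx'=-BDh$ and $Hx''=-Au$.

The vector $x'$ is a weighted least squares solution of the system $B^Tx'=-h$, $A^{1/2}x'=0$. For a system of full column rank and any positive weights, that solution lies in the convex hull of the solutions of the nonsingular square subsystems [3]. Since $h$ is bounded, $\|x'\|\le C$. Since $H-A$ is positive semidefinite, the Cauchy–Schwarz inequality gives $x''^THx''\le u^TAu\le CR^2$. Thus $f_j'(b_j^Tx'')^2\le CR^2$. This proves (2.4) and the bounds on $\|x\|$.

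For (2.5), consider all systems of the form

$$\zeta_jb_j^T\bar x=-1\quad(j\in S),\qquad S\subset\{1,\dots,m\},\quad \zeta_j\in\{\alpha_j,-\beta_j\}.$$

There are finitely many. Choose $\eta\le\gamma$ so that each inconsistent one has minimal residual greater than $2\eta$. For $S=\{j:\ell_j\ge(1-2\eta)R\}$ and $\zeta_j=\zeta_j(u)$, the vector $-u/R$ has residual at most $2\eta$. This system therefore has a solution with $\|\bar x\|\le C$. Now $x$ minimizes

$$Q(y)=\sum_jf_j'\,(b_j^Ty+h_j)^2+(u+y)^TA(u+y),$$

and (2.2) gives $Q(x)\le Q(\bar x)\le Ce^{(1-2\eta)R}$. If $\ell_j\ge(1-\eta)R$, it follows that $(b_j^Tx+h_j)^2\le Ce^{-\eta R}$. With (2.2) this yields (2.5).

If $B=I$, the $j$th Newton equation is $f_j'(x_j+h_j)=-(A(u+x))_j=O(R)$, and (2.6) follows from (2.2). □

Applying (2.5) to the largest level shows that $M(u+tx)\ge M(u)-\frac32t$ for all $t\ge0$ when $M(u)$ is large. This gives

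**COROLLARY 1.** *If $t_k\le\bar t$ for all $k$, then (1.5) needs at least $(M(u^0)-C)/(2\bar t)$ steps to meet the tolerance.*

## 3. Semilinear mappings.

In this section $B=I$. By (2.6), all levels well above $\log R$ fall at unit rate along the search line. The minimum of $V$ occurs when a rising level meets the highest falling one, and in the next step the two fall together. The meeting is exact only to within $O(\log R)$, and this discrepancy is what remains when all the levels have met.

To make this precise, let $K_0=3/\gamma$ and $K=K_0+8n+8$. Say that $u$ is *$p$-tied at scale $R$* if at least $p$ of its levels are no smaller than $M(u)-8p\log R$. Every point is 1-tied.

**PROPOSITION 2.** *Let $R$ be large, let $K\log R<M(u)\le R$, and let $u$ be $p$-tied at scale $R$. Let $u^+$ be obtained from $u$ by an accurate step.*

(a) *Either $M(u^+)\le K\log R$, or $p<n$ and $u^+$ is $(p+1)$-tied at scale $R$.*

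(b) *If $p=n\ge2$, the two largest levels of $u^+$ differ by at most $C$.*

*Proof.* Let $L=\log R$ and $w=u+t^*x$. By (2.3), $\|w\|\le CR$. By (1.6), the levels of $w$ and $u^+$ differ by $O(1)$.

Call $i$ *high* if $\ell_i(u)\ge K_0L$. The $p$ tied indices are high. For high $i$, (2.6) gives $\zeta_i(u)x_i=-1+O(R^{-2})$. Hence $t^*\le CR$ and

$$\zeta_i(u)w_i=\ell_i(u)-t^*+O(1/R)\quad\text{for high }i. \tag{3.1}$$

The condition defining $t^*$ is

$$\sum_if_i(w_i)x_i+w^TAx=0. \tag{3.2}$$

To prove (a), suppose $M(u^+)>KL$, so that $M(w)>(K-1)L$. Let $J=\{i:\ell_i(w)\ge(K_0+1)L\}$. An index in $J$ either is high, or has had its level rise by at least $L$ during the step. In both cases $c/R\le|x_i|\le CR$. So for $i\in J$ the $i$th term of (3.2) has the sign of $w_ix_i$, and

$$R^{-2}e^{\ell_i(w)}\le|f_i(w_i)x_i|\le R^2e^{\ell_i(w)}.$$

The remaining terms of (3.2) total at most $R^{K_0+3}$ in modulus. This is less than half the modulus of the term with the largest level. Some term with index in $J$ must therefore have the opposite sign and modulus at least $R^{-2}e^{M(w)}/(2n)$. We conclude that there are $i,j\in J$ with

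$$w_ix_i>0>w_jx_j,\qquad \min(\ell_i(w),\ell_j(w))\ge M(w)-5L. \tag{3.3}$$

The number $u_j=w_j-t^*x_j$ has the sign of $w_j$ and larger modulus. Thus $j$ is high, and (3.1) gives $M(w)-5L\le M(u)-t^*+1$. For each of the $p$ tied indices $r$, (3.1) now gives

$$\zeta_r(u)w_r\ge M(u)-8pL-t^*-1\ge M(w)-(8p+6)L>0.$$

Hence $\ell_r(w)\ge M(w)-(8p+6)L$ and $w_rx_r<0$. In particular $r\ne i$. These $p$ indices together with $i$ show that $u^+$ is $(p+1)$-tied.

In (b) every index is high, so $|x_i|\asymp1$ for all $i$, and $|w^TAx|\le CM(w)$. If $M(w)$ is large, (3.2) has a term of modulus at least $ce^{M(w)}$. It must then have a second one, whose level is at least $M(w)-C$. If $M(w)\le C$, there is nothing to prove. □

**THEOREM 1.** *For every semilinear mapping* (1.2a), (1.3) *and accurate steps,*

$$N(R)\le(n-1)\log^*R+C.$$

*Proof.* If $n=1$, then $\|u^1-u^*\|\le1$. Let $n\ge2$, and define

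$$R_0=M(u^0)+C_0,\qquad R_{s+1}=K\log R_s+C_0.$$

Stop at the first index $S$ for which $R_S$ is below a sufficiently large constant. For large $y$, the inequality $R_s\le2Ky$ implies $R_{s+1}\le2K\log y$. Hence $S\le\log^*R+C$.

Let $k_0=0$, and let $k_{s+1}$ be the first $k\ge k_s$ with $M(u^k)\le K\log R_s$. By (2.3), $M(u^k)\le R_s$ for all $k\ge k_s$. Put $p_s=2$ if $u^{k_s}$ is 2-tied at scale $R_s$, and $p_s=1$ otherwise.

Proposition 2(a) shows that $k_{s+1}-k_s\le n-p_s+1$. If equality holds, the last of these steps starts at an $n$-tied point, and Proposition 2(b) gives $p_{s+1}=2$. In either case

$$k_{s+1}-k_s\le n-1+p_{s+1}-p_s.$$

Summing gives $k_S\le(n-1)S+1$. Since $M(u^{k_S})\le C$, the theorem follows. □

We next show that this count is attained. For the rest of the section, $A$ is irreducible and $A_{ij}\le0$ for $i\ne j$. Call $i$ and $j$ *neighbors* if $A_{ij}<0$; this defines a connected graph. Write $\Phi(u)=u+t^*x$ for the result of an exact step.

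The iteration is invariant under linear changes of variables. Replacing $u_i$ by $u_i/\alpha_i$ in (1.4) preserves our hypotheses and changes $\log^*R$ by $O(1)$. We may therefore assume that all $\alpha_i=1$. Then $f_i(y)$ and $f_i'(y)$ are asymptotic to the same positive multiple of $e^y$ as $y\to+\infty$.

Slow orbits will be built backwards by means of the following result.

**PROPOSITION 3.** *Let $n\ge2$ and $w\ge0$. Let $Y=w_i$ be large and put $Z=\max_{j\ne i}w_j$. Suppose that either*

(I) $Y^{1/4}\le Z\le Y/4$, *or*

(II) $Y\le Z\le Y+\frac12\log Y$, *and $w_j\ge Y/2$ for some neighbor $j$ of $i$.*

*Then $w=\Phi(u)$ for a point $u$ whose exact step $t$ satisfies, uniformly as $Y\to\infty$,*

$$u_j=w_j+t+o(1)\quad(j\ne i),\qquad 0\le u_i\le\log(Y+t)+C. \tag{3.4}$$

*In case* (I), $e^{2Y/3}\le t\le e^Y/2$. *In case* (II), $t\asymp Ye^{Y-Z}$.

*Proof.* Let $\bar y=Y-1$ in case (I) and $\bar y=Y/2$ in case (II). Take as unknowns $y\in[0,\bar y]$ and $x_j\in[-2,-\frac12]$ for $j\ne i$. On this box define

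$$x_i=-\sum_{j\ne i}\frac{g_j(w)x_j}{g_i(w)},\qquad t=\frac{Y-y}{x_i},\qquad u=w-tx. \tag{3.5}$$

Then $u_i=y$ and $g(w)^Tx=0$. Since $\|Aw\|\le CY=o(e^Z)$ and $f_j(w_j)\ge-C$, we have $x_i\asymp e^{Z-Y}$.

In case (I) it follows that $ce^{Y-Z}\le t\le CYe^{Y-Z}$, and in case (II) that $t\asymp Ye^{Y-Z}$. So the asserted bounds on $t$ hold throughout the box. In both cases

$$0<x_i\le C\sqrt Y,\qquad t\ge c\sqrt Y,\qquad Y+t=o(e^{\bar y}),\qquad \|u\|+\|x\|\le C(Y+t)\le Ct^2. \tag{3.6}$$

It remains to make the residual $r=g'(u)x+g(u)$ vanish. Its components are

$$r_j=f_j'(u_j)x_j+f_j(u_j)+(A(u+x))_j.$$

For $j\ne i$ we have $u_j\ge w_j+t/2$, so (2.2) and (3.6) give

$$r_j/f_j'(u_j)=x_j+1+O(t^2e^{-\gamma t/2}). \tag{3.7}$$

Thus $r_j<0$ on the face $x_j=-2$, and $r_j>0$ on the face $x_j=-\frac12$.

On the face $y=\bar y$ we have $r_i\ge ce^{\bar y}-C(Y+t)>0$. On the face $y=0$ we have $u\ge0$ and $u_i=0$, and in either case some neighbor $j$ of $i$ has $u_j\ge Y/2$. Hence $(Au)_i\le-cY$. The other terms of $r_i$ are $O(\sqrt Y)$, so $r_i<0$.

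By the Poincaré–Miranda theorem [7], a continuous mapping on a box has a zero if each component takes opposite signs on the corresponding pair of faces. At a zero of $r$, the vector $x$ is the Newton direction at $u$, and $g(w)^Tx=0$ shows that $t=t^*$. The first part of (3.4) follows from (3.7). The second holds because $r_i=0$ and $x_i>0$ imply $f_i(u_i)\le C(Y+t)$. □

**THEOREM 2.** *Let $g$ be as in* (1.2a), (1.3), *with $A$ irreducible and $A_{ij}\le0$ for $i\ne j$. Then, for exact steps,*

$$N(R)=(n-1)\log^*R+O(1).$$

*Proof.* By Theorem 1 only the lower bound is needed, and only for $n\ge2$.

Suppose first that $n\ge3$. Let $p$ and $q$ be two leaves of a spanning tree of the graph, so that deleting either one leaves a connected graph. Say that $w\ge0$ has *type $(p,q)$ and height $Y$* if

$$w_p=Y,\qquad w_q\le Y/4,\qquad w_j\le w_q-Y^{1/4}\quad(j\ne p,q). \tag{3.8}$$

We claim that, for large $Y$, such a point equals $\Phi^{n-1}(u)$ for some $u$ of type $(q,p)$ and height $Y'\in[Y,e^Y]$.

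Apply case (I) of Proposition 3 with $i=p$, and call the resulting step parameter $T$. Then $e^{2Y/3}\le T\le e^Y/2$. The preimage has $p$th component $O(\log T)$, and its other components are $w_j+T+o(1)$. The differences $d_j=w_q-w_j$ satisfy

$$Y^{1/4}\le d_j\le Y/4\le\tfrac38\log T\qquad(j\ne p,q). \tag{3.9}$$

List the vertices other than $p$ as $j_0=q,j_1,\dots,j_{n-2}$, in such a way that each $j_r$ with $r\ge1$ has a neighbor earlier in the list. We apply case (II) successively with $i=j_{n-2},\dots,j_1$. Let $s$ denote the sum of the step parameters produced so far by case (II). We show inductively that, just before $j_r$ is treated,

- $s=o(T)$;
- the components with indices $j=j_0,\dots,j_r$ equal $w_j+T+s+o(1)$;
- all other components lie in $[0,\,s+O(\log T)]$.

These statements hold initially with $s=0$. When they hold, the $q$th component is the largest, and it exceeds the $j_r$th by $d_{j_r}+o(1)$. By (3.9) and the choice of the list, the hypotheses of case (II) are met. The new step parameter is $t\asymp Te^{-d_{j_r}}$, so

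$$cT^{5/8}\le t=o(T).$$

Now (3.4) carries the three statements to the next stage.

Let $u$ be the point obtained after these $n-2$ applications. Then $Y'=u_q=T(1+o(1))$ and $u_p=s+O(\log T)=o(T)$. Each other component was reset to $O(\log T)$ in one of the applications, and so missed at least one term of $s$. Therefore

$$u_j\le s-cT^{5/8}+O(\log T)\le u_p-(Y')^{1/4}\qquad(j\ne p,q).$$

This proves the claim.

Now fix a large constant $Y_0$, and take $w_p=Y_0$, $w_q=Y_0/4$ and $w_j=0$ otherwise. Apply the claim $S$ times, interchanging $p$ and $q$ each time. We obtain a point $u^0$ with $u^{(n-1)S}=w$, whose norm is at most the $S$-fold exponential of $Y_0$. We can thus take $S\ge\log^*R-C$ and keep $\|u^0\|\le R$. By (2.3), $M(u^k)\ge Y_0-C_0$ for all $k\le(n-1)S$, so none of these iterates meets the tolerance.

For $n=2$ we argue forwards. Let $\mu=-A_{12}>0$, and suppose that

$$u_1=Y,\qquad |g_2(u)|\le\mu/2, \tag{3.10}$$

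with $Y$ large. Such points exist for every $Y$. Then $u_2=\log Y+O(1)$ and $f_2(u_2)\sim f_2'(u_2)\sim\mu Y$. By (2.6), $x_1=-1+o(1)$. The second Newton equation gives

$$Yx_2=-\xi+o(1),\qquad \xi=1+g_2(u)/\mu\in[\tfrac12,\tfrac32].$$

The point of the search line with first component zero has $M=O(\log Y)$. By (2.3), so does $w=\Phi(u)$. Hence $t^*\sim Y$, $w_2=u_2-\xi+o(1)$, and $g_2(w)\sim\mu Ye^{-\xi}$. From $g(w)^Tx=0$ we get

$$g_1(w)=-\mu\xi e^{-\xi}+o(1).$$

Since $\xi e^{-\xi}\le1/e<\frac12$, the point $w$ satisfies (3.10) with the indices interchanged and with $Y$ replaced by $\log Y+O(1)$. For large $y$, the inequality $Y\ge y/2$ thus implies $w_2\ge(\log y)/2$. Starting from $Y=R$, the iterates remain large for $\log^*R-C$ steps. □

## 4. Network mappings and coarse steps.

We return to the general mapping (1.2b). Let $R=M(u)$ be large, let $u^+=u+tx$ be a coarse step, and define

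$$\sigma=\max_j\ \max(\alpha_j,\beta_j)\,|b_j^Tx|,\qquad \tau=\frac{\eta R}{4\sigma}. \tag{4.1}$$

By Proposition 1, $\frac12\le\sigma\le CR$. No level changes by more than $\eta R/4$ between $u$ and $u+\tau x$.

By (2.5), the levels with $\ell_j(u)\ge(1-\eta)R$ fall at rate at least $\frac12$ along this segment. Their contributions to $\phi'(\tau)$ are negative, and one of them is at most $-ce^{(1-\eta/4)R}$. All other contributions total at most $CRe^{(1-3\eta/4)R}$. Therefore $t^*>\tau$.

It follows from (1.7) that $t\ge\theta\tau$ and $V(u^+)\le V(u+\theta\tau x)$. Moreover $M(u+\theta\tau x)\le R-\theta\tau/2$, because the levels not covered by (2.5) stay below $(1-3\eta/4)R$ and $\tau\le\eta R/2$. Using (2.3), which also gives $\|u^+-u\|\le CR$, we obtain

$$M(u^+)\le R-cR/\sigma+C_0,\qquad cR\le t\sigma\le CR. \tag{4.2}$$

Thus a step with bounded $\sigma$ reduces $M$ by a fixed factor. The next proof shows that the remaining steps cannot occur many times in a row.

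**THEOREM 3.** *For every network mapping* (1.2b), (1.3) *and coarse steps, $N(R)=O(\log R)$ as $R\to\infty$.*

*Proof.* It suffices to show that $m+1$ consecutive steps reduce a large value $M(u)=R$ to at most $(1-c)R$. By (2.3), we may assume that $R/2\le M\le2R$ at all these iterates. Let $\Sigma$ be a large constant. If one of the steps has $\sigma\le\Sigma$, the assertion follows from (4.2) and (2.3).

Suppose then that every step has $\sigma>\Sigma$, and hence $t\le CR/\Sigma$. By (2.4), an index with $\ell_j\ge2\log(2R)$ has $|b_j^Tx|\le C$. If $\Sigma$ is large, an index attaining the maximum in (4.1) therefore begins its step with $\ell_j<2\log(2R)$. Since $t\sigma\ge cR$, it ends that step with $\ell_j\ge c_1R$, where $c_1$ does not depend on $\Sigma$.

A level which is at least $c_1R/2$ changes by at most $Ct\le CR/\Sigma$ in one step. Choose $\Sigma$ so that this is at most $c_1R/(2m)$. The index just considered then keeps a level of at least $c_1R/2$ through the remaining steps, and cannot attain the maximum in (4.1) again. The $m+1$ steps thus yield $m+1$ distinct indices in $\{1,\dots,m\}$, which is impossible. □

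Theorem 1 cannot be extended to coarse steps, even for starting points like the one in [2].

**PROPOSITION 4.** *For every semilinear mapping* (1.2a), (1.3), *algorithm step has $N(R)\ge\log_4R-C$.*

*Proof.* Let $r_p=(4^p-1)/3$. Suppose that $p$ is large and $|\alpha_iu_i-r_p|\le1$ for all $i$. By (2.6),

$$\alpha_ix_i=-1+O(r_pe^{-\gamma r_p}).$$

Hence $M(u+r_px)=O(1)$, and (2.3) gives $t^*=r_p+O(1)$. The algorithm returns $t=4^{p-1}=r_p-r_{p-1}$. This step lowers each $\alpha_iu_i$ by $r_p-r_{p-1}$, with an error $O(r_p^2e^{-\gamma r_p})$. These errors sum to less than 1 over all large $p$. Starting from $u_i^0=r_p/\alpha_i$, the iteration therefore needs at least $p-C$ steps. □

The implementation in [2, § 4] first tries $t=1$, and accepts it if the norm of $g$ is halved. Along the orbit from $u_i^0=R/\alpha_i$, (2.6) shows that unit steps keep all levels within $O(1)$ of one another. While the levels are large, each such step multiplies every $g_i$ by a factor close to $1/e$. The test therefore succeeds, and order $R$ steps are taken. A threshold below $1/e$ would let the search proceed on this orbit.

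## 5. Examples.

In this section steps are exact, and we again write $\Phi(u)=u+t^*x$. When the Newton direction is nearly constant, $\Phi$ has a piecewise linear limit which can be computed by hand. Related limits occur in the layered least squares steps of [10] and in the tropical central path of [1].

Fix a vector $\xi$ with $b_j^T\xi\ne0$ for all $j$. The function $\tau\mapsto M(u+\tau\xi)$ is convex and piecewise linear, and its slopes belong to a finite set not containing zero. It therefore has a unique minimizer $\tau(u)$. Writing $\Pi(u)=u+\tau(u)\xi$, we have

$$M(u+\tau\xi)\ge M(\Pi(u))+c\,|\tau-\tau(u)|. \tag{5.1}$$

The mapping $\Pi$ is positively homogeneous. It is also Lipschitz, by (5.1) and the inequality $M(u+\tau(v)\xi)\le M(\Pi(u))+C\|u-v\|$.

Suppose that $M(u)$ is large and $x=\xi+O(1/M(u))$. Both $t^*$ and $\tau(u)$ are $O(M(u))$, so (2.3) gives

$$M(u+t^*\xi)\le M(u+t^*x)+C\le M(u+\tau(u)x)+C\le M(\Pi(u))+C.$$

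By (5.1),

$$\Phi(u)=\Pi(u)+O(1). \tag{5.2}$$

*Example 1.* Let $B=I$. For a vector $d$ with no zero component, take $\xi_i=-1/\zeta_i(d)$; there are only $2^n$ such vectors $\xi$. Along $d+\tau\xi$ the $i$th level is $\max(\ell_i-\tau,\ \rho_i(\tau-\ell_i))$, where $\ell_i=\ell_i(d)$ and $\rho_i$ is $\beta_i/\alpha_i$ or its reciprocal. Hence

$$\tau(d)=\min_i\frac{M(d)+\rho_i\ell_i}{1+\rho_i}. \tag{5.3}$$

If all levels are equal, then $\Pi(d)=0$. Otherwise $\tau(d)<M(d)$, every index of maximal level remains maximal, and an index attaining the minimum in (5.3) joins them.

Put $d^0=d$ and $d^{k+1}=\Pi(d^k)$, choosing $\xi=\xi^k$ anew at each stage. This sequence reaches 0 within $n$ steps, unless some nonzero $d^k$ has a zero component. Table I shows an instance with $f_i=2\sinh$. The entries do not depend on $A$.

TABLE I. *The limiting iteration for $Au+2\sinh u$, $n=4$.*

| $k$ | $d^k$ | $\tau(d^k)$ |
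|---|---|---|
| 0 | $(50,\ 38,\ 20,\ 6)$ | 28 |
| 1 | $(22,\ 10,\ -8,\ -22)$ | 15 |
| 2 | $(7,\ -5,\ 7,\ -7)$ | 6 |
| 3 | $(1,\ 1,\ 1,\ -1)$ | 1 |
| 4 | $(0,\ 0,\ 0,\ 0)$ | |

Suppose that $d^k\ne0$ but $d_j^k=0$. Then $j$ has not been maximal at any stage up to $k$. By (5.3) and induction, each of $\tau(d^0),\dots,\tau(d^{k-1})$ is given by one of finitely many linear expressions in the components $d_i$, $i\ne j$. The equation $d_j+\sum_{l<k}\tau(d^l)\xi_j^l=0$ thus confines $d$ to a finite union of hyperplanes.

For any other $d$, start from $u^0=Rd$. If $u^k=Rd^k+O(1)$ and $d^k\ne0$, then all levels of $u^k$ grow linearly with $R$. For $R$ large in terms of $d$, (2.6) gives $\|x-\xi^k\|\le1/M(u^k)$. Then (5.2) gives $u^{k+1}=Rd^{k+1}+O(1)$, with a constant independent of $d$. Once $d^k=0$, all later iterates are bounded by (2.3). We have proved

**PROPOSITION 5.** *Let $g$ be as in* (1.2a), (1.3), *and let steps be exact. There are a finite union $E$ of hyperplanes and a constant $C$ such that, for each $d\notin E$ and all sufficiently large $R$ (depending on $d$), the starting point $u^0=Rd$ gives $\|u^n\|\le C$.*

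*Example 2.* Consider three nodes joined in a triangle, each also joined to ground. Take $A=0$ and

$$B^Tu=(u_1,\ u_2,\ u_3,\ u_1-u_2,\ u_2-u_3,\ u_3-u_1)^T,$$

$$f_j(y)=2\sinh y\quad(j\le3),\qquad f_j(y)=e^{3y}-e^{-y}\quad(j\ge4). \tag{5.4}$$

The function $V$ is invariant under the cyclic shift $Pu=(u_2,u_3,u_1)^T$, so $\Phi$ commutes with $P$.

At $d=(9,6,4)^T$ the levels are $(9,6,4,9,6,5)$. Let $r$ be large and $\|u-rd\|\le cr$, with $c$ small. The Newton equations state that the linearized currents $I_j=f_j'(b_j^Tx+h_j)$ sum to zero at each node. Equivalently,

$$I_1=-I_2-I_3,\qquad I_4=I_2+I_3+I_6,\qquad I_5=I_3+I_6.$$

By Proposition 1, $\|x\|\le C$, and so $|I_j|\le Ce^{\ell_j}$. In each equation, the level belonging to the left side exceeds those on the right by at least $r/2$. Hence $b_j^Tx+h_j=O(e^{-r/2})$ for $j=1,4,5$. By (2.2),

$$x=\xi+O(1/r),\qquad \xi=-(1,\tfrac23,\tfrac13)^T.$$

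No component of $B^T\xi$ vanishes, and

$$d+\tfrac{57}{7}\,\xi=\tfrac17(6,4,9)^T=\tfrac17Pd.$$

At this point the levels are $\frac17(6,4,9,6,5,9)$. Of the two largest, the third level falls along $\xi$ and the sixth rises. Thus $\Pi(d)=\frac17Pd$.

Start from $u^0=rd$, and let $e_k=1+\|P^{-k}u^k-7^{-k}rd\|$. By (5.2) and the Lipschitz continuity of $\Pi$, we have $e_{k+1}\le Ce_k$ as long as $e_k\le c\,7^{-k}r$. Since $e_0=1$, this condition persists, and the iterates remain large, for a number of steps proportional to $\log r$. Combining this with Theorem 3, we obtain

**PROPOSITION 6.** *For the network* (5.4) *with exact steps, $N(R)\asymp\log R$ as $R\to\infty$.*

## REFERENCES

[1] X. ALLAMIGEON, P. BENCHIMOL, S. GAUBERT AND M. JOSWIG, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[2] R. E. BANK AND D. J. ROSE, *Parameter selection for Newton-like methods applicable to nonlinear partial differential equations*, SIAM J. Numer. Anal., 17 (1980), pp. 806–822.

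[3] A. BEN-TAL AND M. TEBOULLE, *A geometric property of the least squares solution of linear equations*, Linear Algebra Appl., 139 (1990), pp. 165–170.

[4] Y. CARMON, A. JAMBULAPATI, Q. JIANG, Y. JIN, Y. T. LEE, A. SIDFORD AND K. TIAN, *Acceleration with a ball optimization oracle*, in Advances in Neural Information Processing Systems 33, 2020.

[5] N. DOIKOV, *Minimizing quasi-self-concordant functions by gradient regularization of Newton method*, arXiv:2308.14742, 2023.

[6] S. P. KARIMIREDDY, S. U. STICH AND M. JAGGI, *Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients*, arXiv:1806.00413, 2018.

[7] C. MIRANDA, *Un'osservazione su un teorema di Brouwer*, Boll. Un. Mat. Ital. (2), 3 (1940), pp. 5–7.

[8] Y. NESTEROV AND A. NEMIROVSKII, *Interior-Point Polynomial Algorithms in Convex Programming*, Society for Industrial and Applied Mathematics, Philadelphia, PA, 1994.

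[9] B. SHEA AND M. SCHMIDT, *Greedy Newton: Newton's method with exact line search*, arXiv:2401.06809, 2024.

[10] S. A. VAVASIS AND Y. YE, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Programming, 74 (1996), pp. 79–120.
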